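# Global Stability of Learning with Definable Approximators under Persistent Target Errors, with Applications to Finite-State Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares gradient algorithms are studied when their finitely many targets carry errors that never average out. The approximator is locally Lipschitz and definable in an o-minimal structure, as standard neural networks are. It is proved that arbitrary time-varying target errors of size ε raise the norm of the residual by at most Cε, in continuous time or with sufficiently small steps. The constant depends only on the approximator family, and the parameters need not be bounded.

As a consequence, on a finite state space the mean dynamics of TD(λ), on-policy or off-policy, amplify the value error by a factor of at most 1 + O(1 − λ) once λ exceeds a threshold independent of the costs and the initial point. The error also settles in one of finitely many narrow bands. The sampled, unprojected algorithm behaves likewise with probability tending to one, given polynomially growing gradients, geometrically decaying or truncated trace weights, and step sizes γ/n started at a large index. Examples show that neither definability nor finiteness of the state space can be dropped. The constants are not explicit.

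## 1 Introduction

The convergence theory of stochastic approximation rests on the Kushner–Clark condition [2], which requires the noise to average out. Tadić [1] asked what survives when a part of size ε persists. He showed that iterates which stay in a compact set Q approach the stationary set up to an error φ_Q(ε) that vanishes with ε. Tadić and Doucet [3] obtained rates, again on compact sets. Global results require a coercive Lipschitz objective [4] or a proper objective with a gradient dominance property [5].

The motivation in [1] was temporal-difference learning with a non-linear approximator, because TD(λ) is a gradient method with a persistent error of order 1 − λ. In that application, confinement to Q assumes away the main danger, which is divergence.

On-policy TD is stable for linear approximators, but it can diverge for non-linear ones [6]. Known positive results concern reversible chains [7] and networks in the lazy or mean-field regimes [8]. Closest to the present work are the results of Brandfonbrener and Bruna [9]. They bound the lower limit of the value estimates for homogeneous approximators trained on-policy. They also prove convergence of multi-step TD when the Jacobian has full rank and is uniformly well conditioned. Upper limits and off-policy learning are among the problems they leave open.

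This paper removes the compact set, for finite state spaces and all locally Lipschitz definable approximators. If E denotes the value error, then for λ above a threshold the mean dynamics satisfy

$$E(\theta(t))\le\bigl(1+O(1-\lambda)\bigr)E(\theta(s)),\qquad t\ge s,$$

uniformly over all costs and initial points. No projection, homogeneity, rank condition or reversibility is needed, and the sampling may be off-policy.

Section 2 treats arbitrary bounded target errors and contains the main theorem. Section 3 treats errors proportional to the current residual. Section 4 applies these results to temporal-difference learning. The proofs, which use no Lyapunov function, are in the appendices.

## 2 Algorithms with Perturbed Targets

The algorithms of this section have the form

$$\theta_{n+1}=\theta_n+\gamma_n(w_n+\xi_n),\qquad n\ge0, \tag{1}$$

where θ_n ∈ R^d and γ_n > 0. Put $t_n=\sum_{j<n}\gamma_j$. The model case is

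$$w_n=\sum_{i=1}^N\bigl(y_{n,i}-\phi_i(\theta_n)\bigr)\nabla\phi_i(\theta_n).$$

Here φ: R^d → R^N is the vector of residuals, the y_{n,i} are target errors, and ξ_n is a small additive remainder. Let E(θ) = ‖φ(θ)‖, with the Euclidean norm.

To allow non-smooth models, ∇φ_i(θ) is replaced by a non-empty set D_i(θ) ⊂ R^d. Both φ and the D_i may depend on a finite-dimensional index a, which can hold the targets, weights and input features. This index is usually suppressed.

**A1** *The map (a,θ) ↦ φ(θ) and the graphs of (a,θ) ↦ D_i(θ) are definable in one o-minimal expansion of the real field.*

**A2** *For all a and i, φ_i is locally Lipschitz and D_i is locally bounded. Along every C¹ curve θ(·), for almost every t, $(\phi_i\circ\theta)'(t)=\langle p,\dot\theta(t)\rangle$ for all p ∈ D_i(θ(t)).*

A1 covers finite networks built from affine maps, products, ReLU, pooling, tanh, softmax and GELU [10, 11]. For locally Lipschitz definable functions, A2 holds for Clarke subdifferentials and for the output of backpropagation [12].

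The noise condition uses the following quantities:

$$\Lambda(\theta)=1+\|\theta\|+\sum_i\sup\{\|p\|:p\in D_i(\vartheta),\ \|\vartheta-\theta\|\le1\},\qquad b_\varepsilon(\theta)=\frac{\min(\varepsilon,1)}{\Lambda(\theta)^2},$$

$$W_\varepsilon(\theta)=\sum_i\operatorname{conv}\{(y-\phi_i(\theta))p:\ |y|\le\varepsilon,\ p\in D_i(\vartheta),\ \|\vartheta-\theta\|\le b_\varepsilon(\theta)\}.$$

Step n is called *ε-admissible* if

$$w_n\in W_\varepsilon(\theta_n),\qquad\|\theta_{n+1}-\theta_n\|\le b_\varepsilon(\theta_n),\qquad\|\xi_n\|\le\varepsilon^2/\Lambda(\theta_n)^2. \tag{2}$$

An ε-admissible step is also ε′-admissible for every ε′ ≥ ε. The first condition allows an adversary to choose the target errors, so the Kushner–Clark condition may fail. The other two make the step and the remainder small on the local scale. One step may represent a block of iterations over which sampling noise has been averaged.

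In [1], [3] and [4], the persistent error is small in parameter space. Here it is small only before multiplication by the Jacobian, which may be unbounded and arbitrarily ill conditioned.

**Theorem 1** *Let A1 and A2 hold. There is a constant C ≥ 1, depending only on the family (φ, D), with the following property. For all a, all ε > 0 and all θ_0, if the first n steps of (1) are ε-admissible, then*

$$E(\theta_n)\le E(\theta_0)+C\varepsilon,\qquad\|\theta_n-\theta_0\|\le C\bigl(E(\theta_0)+\varepsilon\bigr)\sqrt{t_n}.$$

Appendices A–C contain the proof.

**Corollary 1** *The same bounds hold at time t for every locally absolutely continuous solution of*

$$\dot\theta=\sum_i\bigl(y_i(t)-\phi_i(\theta)\bigr)p_i(t),\qquad p_i(t)\in\operatorname{conv}D_i(\theta(t)), \tag{3}$$

*where y_i and p_i are measurable and |y_i(t)| ≤ ε.*

To see this, fix ε′ > ε and sample the solution on a fine grid of [0,t]. Each average velocity lies in W_{ε′} at the preceding node, so the steps are ε′-admissible with ξ_n = 0. Now let ε′ ↓ ε.

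## 3 Algorithms with Bootstrapped Targets

When the targets are computed from the current estimate, their error is proportional to the residual. For such algorithms, (1) is studied under the following assumptions, in which κ > 0 is the proportionality constant.

**B1** $\sum_n\gamma_n=\infty$.

**B2** *For every r > 0 and all sufficiently large n, step n is κ max(E(θ_n), r)-admissible.*

The floor r leaves room for sampling noise when the residual is close to zero. Neither assumption bounds the iterates or the residuals.

**Theorem 2** *Let A1 and A2 hold. There is a constant C, depending only on (φ, D), such that the following hold for all a and all κ ∈ (0, 1/C].*

*(i) Suppose that r > 0, r ≥ E(θ_0), and each step j < n is κ max(E(θ_j), r)-admissible. Then*

$$E(\theta_n)\le(1+C\kappa)r,\qquad\|\theta_n-\theta_0\|\le Cr\sqrt{t_n}.$$

*(ii) There is a set Σ(a,κ) ⊂ [0,∞) with at most C points such that, for every sequence satisfying B1 and B2, some σ ∈ Σ(a,κ) satisfies*

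$$\sigma\le\liminf_n E(\theta_n)\le\limsup_n E(\theta_n)\le(1+C\kappa)\sigma. \tag{4}$$

See Appendix C for the proof. Since Σ(a,κ) does not depend on θ_0, part (ii) gives an ultimate bound common to all initial points.

**Corollary 2** *After enlarging C, every solution of (3) with |y_i(t)| ≤ κE(θ(t)) and 0 < κ ≤ 1/C satisfies*

$$E(\theta(t))\le(1+C\kappa)E(\theta(s)),\qquad\|\theta(t)-\theta(s)\|\le CE(\theta(s))\sqrt{t-s},\qquad t\ge s.$$

*In particular, no solution escapes in finite time. For solutions on [0,∞), the analogue of Theorem 2(ii) holds.*

Indeed, for any r > 0, a fine grid on a compact interval gives steps that are 2κ max(E, r)-admissible. Let r ↓ E(θ(s)) to obtain the inequalities. For the last assertion, choose the grid on [j, j+1] for r = 1/(j+1), and so that E varies by at most r between nodes.

## 4 Temporal-Difference Learning

Let P be a transition matrix on {1,…,N}, g a cost, and α ∈ (0,1) a discount factor. Let f_* be the associated cost-to-go, approximated by f_θ = f(θ,·). The observed chain {X_n} has transition matrix $\tilde P$, and $\rho_n=P(X_n,X_{n+1})/\tilde P(X_n,X_{n+1})$. For λ ∈ [0,1] and H ∈ {1,2,…,∞}, the algorithm is

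$$\theta_{n+1}=\theta_n+\gamma_n\rho_n\,\delta(\theta_n,X_n,X_{n+1})\,e_n,\qquad n\ge n_0, \tag{5}$$

$$\delta(\theta,x,x')=g(x,x')+\alpha f(\theta,x')-f(\theta,x), \tag{6}$$

$$e_n=\sum_{i\ge n_0,\ 0\le n-i<H}(\alpha\lambda)^{n-i}\rho_i\cdots\rho_{n-1}\,p_i. \tag{7}$$

The generalized gradient p_i ∈ D(θ_i,X_i) is a function of the states observed up to time i. For $P=\tilde P$ and H = ∞, this is the algorithm of [1]. The importance weights are as in [13].

**C1** *$\tilde P$ is irreducible with invariant law μ, and P(x,x′) = 0 whenever $\tilde P(x,x')=0$. Either H < ∞, or αλ times the largest importance ratio is less than 1.*

**C2** *The functions f(·,x) and the sets D(·,x) satisfy A1 and A2.*

**C3** *The elements of D(θ,x) are bounded by a polynomial in ‖θ‖, and γ_n = γ/n for some γ > 0.*

The condition on H is automatic on-policy. The architectures listed in Section 2 satisfy C2 and the growth condition in C3.

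Let E(θ) = ‖f_θ − f_*‖_μ, with the norm of L²(μ). The mean dynamics are

$$\dot\theta=\sum_x\mu(x)\bigl((K-I)(f_\theta-f_*)\bigr)(x)\,p_x,\qquad p_x\in\operatorname{conv}D(\theta,x), \tag{8}$$

where

$$K=I-\sum_{j<H}(\alpha\lambda P)^j(I-\alpha P)=(\alpha\lambda P)^H+\alpha(1-\lambda)P\sum_{j<H}(\alpha\lambda P)^j.$$

Powers with exponent ∞ are zero. The operator norm of K satisfies

$$\|K\|_\mu\le\chi\left(\frac{\alpha(1-\lambda)}{1-\alpha\lambda}+(\alpha\lambda)^H\right),$$

with χ = 1 on-policy and χ = (min μ)^{−1/2} in general.

Take a = (μ, f_*) and

$$\phi_x=\sqrt{\mu(x)}\,\bigl(f(\cdot,x)-f_*(x)\bigr),\qquad D_x=\sqrt{\mu(x)}\,D(\cdot,x). \tag{9}$$

Then (8) has the form (3) with |y_x| ≤ ‖K‖_μ E(θ). Thus, under C2 alone and for any positive μ, Corollary 2 applies to (8) once λ is close to 1 and H is large. The threshold does not involve g or θ(0). The sampled algorithm is covered by the next theorem.

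**Theorem 3** *Let C1–C3 hold. There is a constant C, depending only on f and D (and hence on N), with the following property. Suppose that ‖K‖_μ ≤ κ and 0 < κ ≤ 1/C. Then there is a set Σ ⊂ [0,∞) with at most C points such that, for every fixed initial point θ_{n_0} = θ° and every r > E(θ°), the following event has probability tending to one as n_0 → ∞:*

$$E(\theta_n)\le(1+C\kappa)r\quad\text{and}\quad\|\theta_n-\theta^\circ\|\le Cr\sqrt{\gamma\log n}\quad\text{for all }n\ge n_0,$$

*and (4) holds for some σ ∈ Σ.*

The proof is in Appendix D.

**Corollary 3** *Suppose also that inf E = 0. There is r_0 > 0 such that, if E(θ°) < r_0, then f(θ_n,·) → f_* with probability tending to one as n_0 → ∞.*

It suffices to take (1+Cκ)r_0 below every positive point of Σ. The infimum need not be attained, and no rank condition is needed.

Two examples mark the limits of these results. Both are on-policy, with g = 0, H = ∞ and ω = e^{2πi/3}. Identify z ∈ ℂ isometrically with the function j ↦ √2 Re(zω^j) on Z_3. If P acts as multiplication by ζ with Im ζ > 0, then K acts as multiplication by k = α(1−λ)ζ/(1−αλζ), and Im k > 0 for every λ < 1.

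**Example 1** (definability is needed). This is a variant of the spiral in [6]. Take the chain j ↦ j+1, so that ζ = ω, and let f_θ = θe^{iθ}. Equation (8) becomes

$$\dot\theta=(\operatorname{Re}k-1)\theta+(\operatorname{Im}k)\theta^2.$$

For every λ < 1, solutions with large θ(0) diverge, and so does E = |θ|. Clipping θ to a long interval makes the model definable. Hence C cannot be bounded in terms of d and N alone.

**Example 2** (finiteness is needed). On R × Z_3, let μ be the product of the standard Cauchy law and the uniform law. With probability 1/2 the chain moves from (x,j) to (x,j+1), and otherwise it is redrawn from μ. Consider the semialgebraic approximator

$$f(\theta,x,j)=\sqrt{2\pi(1+x^2)}\ \operatorname{Re}\frac{\theta\,\omega^j}{(x-\theta-i)^2}.$$

Here ζ = ω/2. Put I_m = ∫(1+x²)^{−m}dx and h(x) = (x−i)^{−2}. Since ∫|h|² = I_2 and $\int\overline{h'}h=2iI_3$, the mean dynamics are

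$$\dot\theta=I_2(\operatorname{Re}k-1)\theta+2I_3(\operatorname{Im}k)\theta^2.$$

For every λ < 1 and large θ(0), the error E = I_2^{1/2}|θ| again diverges.

## 5 Conclusion

For definable approximators with finitely many targets, a persistent target error has at most a proportional effect on the residual, uniformly over the whole parameter space. On finite state spaces, sufficiently weak bootstrapping therefore cannot make the mean TD value estimates diverge, on-policy or off-policy.

Example 2 shows that the general state spaces of [1] admit no such global theorem. No useful numerical value of C is obtained here. It is also not claimed that the parameters converge, or that the points of Σ are stationary values of E.

## Appendix A: Composition of Links

Notation is local to each appendix. We use standard o-minimal facts [10]: C¹ cell decomposition, definable choice, dimension theory, and uniform bounds in families on the numbers of components and of monotonicity intervals. The symbol ≲ hides constants that depend only on the definable families involved.

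We also use a theorem of Kurdyka and Parusiński [14]. Call a cell in R^k *regular* if it is built, coordinate by coordinate, from graphs and bands of C¹ functions whose differentials are bounded by M_k.

**Fact** *For a suitable M_k depending only on k, every definable family of subsets of R^k splits into finitely many definable families, each of which has regular cells as its non-empty fibres after an orthogonal change of coordinates. Any two points of a regular cell are joined in it by a path whose length is at most a dimensional constant times their distance.*

The defining functions of a regular cell are therefore Lipschitz, and they extend to Lipschitz functions on the whole space. So the complement of an open regular cell is a union of sets {u_j ≤ ψ(u_1,…,u_{j−1})} and {u_j ≥ ψ(u_1,…,u_{j−1})} with ψ Lipschitz. In particular, each point of the complement is the vertex of an infinite circular cone in the complement, whose aperture depends only on k.

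Projection of trajectories onto strata is used in work on subgradient methods, for example [15]. The projection used below is different, and it does not need polynomial boundedness.

**Moderate forms.** Consider a definable family of sets, whose index is called *frozen*. An *arc* is a definable map from [0,1] into one fibre. It is C¹ outside a finite set, and jumps are ignored in all integrals. A *form* is an expression ω = Σ g_i dh_i with definable g_i and h_i, evaluated along arcs.

A form is *moderate* if ∫|ω| is bounded on every definable family of arcs. For a definable T ≥ 0, the symbol 𝓜(T) denotes T times a moderate form. Three rules will be used.

1. Moderation is preserved by sums, bounded definable multipliers, pullbacks under fibre-preserving definable maps, and finite unions of domains.
2. If h is bounded and definable, then dh is moderate, because h has boundedly many monotonicity intervals along a family of arcs.
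3. Auxiliary variables asserted to exist may be treated as definable functions, by definable choice.

For x, x′ ∈ R^d, write Δ = x′ − x, m = (x+x′)/2 and

$$[x,x']=\langle\Delta,dm\rangle.$$

Suppose that ‖x−o‖, ‖x′−o‖ ≲ L, where the point o and the scale L > 0 are definable functions. Differentiating m = o + Lu, where u is bounded, gives

$$[x,x']=\langle\Delta,do\rangle+\bigl(\|x'-o\|^2-\|x-o\|^2\bigr)\frac{dL}{2L}+\mathcal M(L\|\Delta\|). \tag{10}$$

**Links.** A *link* is a tuple (a; s, x, x′, q, τ), where a is frozen, s and q are real, and τ > 0. Its *speed* is ‖Δ‖/τ. A definable set of links is a *system* if, on that set,

$$\|\Delta\|^2\lesssim\tau,\qquad[x,x']+q\,ds=\mathcal M(\tau). \tag{11}$$

A *chain* is a finite sequence of links with common (a,s), each starting where the previous one ends. Its *resultant* is the link from its first point to its last, with the values of q added and the values of τ added. A system is *closable* if the resultants of all its chains lie in a single system.

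Finite unions and definable subsets of systems are systems. Reversing links, which exchanges x and x′ and negates q, preserves (11). So does replacing τ by any τ′ ≳ τ.

Resultants of chains of bounded length also form a system. To check this, apply (10) with o the first point and L² the total τ. The two main terms telescope, and the remainders are 𝓜(L²). The essential point is that the bound on the length can be removed.

**Proposition 1** *Every system is closable.*

A system *lives on* a definable family X = (X_{a,s}) if both ends of every link lie in X_{a,s}.

**Lemma 1** *Let 𝒮 live on a disjoint union X′ ∪ X″, and suppose that its restriction to X′ is closable. There is a system 𝒮″ on X″ such that 𝒮 is closable whenever 𝒮″ is. Each link of 𝒮″ either belongs to 𝒮 or satisfies dist(x,X′)² ≲ τ.*

*Proof.* Let 𝒮′ be a system containing the resultants of the chains in X′. Let 𝒮″ consist of the links of 𝒮 within X″ and the resultants of the following chains: a link of 𝒮 from X″ into X′, optionally a link of 𝒮′, and a link of 𝒮 back to X″. This is a system, and the first link gives the distance bound.

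Between its first and last visits to X″, any chain of 𝒮 reduces to a chain of 𝒮″. Each remaining end reduces to at most two links of 𝒮 ∪ 𝒮′. A chain that never visits X″ has its resultant in 𝒮′. ∎

*Proof of Proposition 1.* We induct on the largest dimension k of the fibres of a family X on which the system 𝒮 lives. By Lemma 1, the property that every system on X is closable passes to finite unions.

If k = 0, we may therefore assume that each fibre has at most one point. Then (11) says that (q/τ)ds is moderate. For a resultant, q/τ is a convex combination of the ratios of two links of 𝒮 with the same (a,s). All links with this property form a system.

Let k ≥ 1, and fix a small η > 0 depending only on d. Partition X according to its tangent planes, rotate, and decompose into cells. Apart from pieces of lower dimension, this gives graphs with arbitrarily small derivative over open subsets of R^k. By the Fact, after a further partition these graphs have arbitrarily small Lipschitz constants. Extend them coordinatewise by the infimum formula for Lipschitz extension, which is definable. It thus suffices to treat X = G(R^k), where G(u) = (u, g(u)) and g is η-Lipschitz.

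*Step 1: a speed bound.* For a link with Δ ≠ 0, put e = Δ/‖Δ‖. Some i ≤ k satisfies |e_i| ≥ 1/(2√d), and we then say that the link has class i. Let V_i(u) ∈ [0,∞] be the supremum of the speeds of the class i links starting at G(u), or zero if there are none.

Partition R^k definably into pieces of lower dimension and rotated open regular cells U ≠ R^k. Arrange that, on each U, every V_i is either identically infinite or C¹ with ∂_iV_i of constant sign. For x = G(u), put ϱ(x) = dist(u, R^k∖U) if u lies in an open cell U, and ϱ(x) = 0 otherwise. We claim that

$$\varrho(x)\|\Delta\|\lesssim\tau. \tag{12}$$

Take a class i link of speed v from G(u), and let l < ϱ(x). By monotonicity, V_i ≥ v on one of the two segments of length l that leave u along the i-th axis. Over this segment, choose definably class i links of speed greater than v/2. These choices form one definable family of arcs, along which s is constant.

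By (11), ∫|⟨e,dm⟩| ≲ 1/v and ‖Δ‖ ≲ 1/v along these arcs. Rule 2 then gives ∫|d‖Δ‖| ≲ 1/v. Moreover,

$$\langle e,dm\rangle=\langle e,dx\rangle+\tfrac12\,d\|\Delta\|,\qquad|\langle e,dx\rangle|\ge\Bigl(\frac1{2\sqrt d}-\eta\Bigr)|du_i|.$$

Hence l ≲ 1/v, which proves (12).

Now eliminate the pieces one at a time by Lemma 1. The new links still satisfy (12), because ϱ(x) ≤ dist(x,X′) ≲ √τ and ‖Δ‖ ≲ √τ. The partition therefore never has to be refined. Pieces of lower dimension are covered by the induction hypothesis.

It remains to treat a system 𝒮 that lives on a single G(U) and satisfies (12). On this set ϱ is 1-Lipschitz. The set Z = G(∂U) is closed, non-empty and of dimension less than k.

*Step 2: local chains.* Call a chain *local* if it stays in a ball B(o, L/2), where o ∈ G(U) and L = ϱ(o). For a link in that ball, (12) gives L‖Δ‖ ≲ τ. Given this bound, (10) shows that the second condition of (11) is equivalent to

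$$\langle\Delta,do\rangle+\bigl(\|x'-o\|^2-\|x-o\|^2\bigr)\frac{dL}{2L}+q\,ds=\mathcal M(\tau). \tag{13}$$

The coefficient vector v = (Δ, ‖x′−o‖² − ‖x−o‖², q) is additive along chains. So v/τ for the resultant lies in the convex hull of the vectors v/τ of the links of 𝒮 in the ball.

Consider all links whose ends lie in such a ball and which have this convex hull property. By Carathéodory's theorem, d+3 links suffice as witnesses. The set is therefore definable, and it inherits both (13) and L‖Δ‖ ≲ τ. Since ‖Δ‖ ≤ L, it is a system. It contains the resultants of all local chains.

*Step 3: links to the boundary.* For a link of 𝒮 with Δ ≠ 0, put

$$L=\|\Delta\|+\varrho(x),\qquad T=\tau L/\|\Delta\|.$$

By (11) and (12), L² ≲ T. We construct z ∈ Z and $\tilde q$ such that the *exit links* $(a;s,x,z,\tilde q,T)$ form a system. Let h(z) = ⟨z−m,e⟩.

First, some z_1 ∈ Z satisfies

$$\|z_1-m\|\lesssim L,\qquad|h(z_1)|\gtrsim L. \tag{14}$$

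Write x = G(u) and x′ = G(u′), and let ē be the projection of e to R^k, so that ‖ē‖ ≥ 1/2. The exterior cone at a boundary point nearest to u contains a ball of radius 4L lying within distance C_dL of u, where C_d depends only on d. This ball contains a point u_1 with |⟨u_1−u,ē⟩| ≥ 2L.

Choose u_0 ∈ {u,u′} so that h(G(u_0)) = ±‖Δ‖/2 has the sign of this inner product. Along the segment from u_0 to u_1, the function |h∘G| increases at rate at least c_d = (C_d+1)^{−1} − η², which is positive for small η. The segment meets ∂U after a length of at least (ϱ(x) − ‖Δ‖)_+. There,

$$|h\circ G|\ge\tfrac12\|\Delta\|+c_d\bigl(\varrho(x)-\|\Delta\|\bigr)_+\gtrsim L,$$

which proves (14).

Next, choose z ∈ Z definably to minimize the absolute value of

$$t=\frac{\|z-m\|^2+\|\Delta\|^2/4}{2h(z)}.$$

The minimum exists because 1/|t| is continuous and vanishes at infinity. By (14), ‖z−m‖ ≤ 2|t| ≲ L. Put c = m + te. For every z′ ∈ Z, minimality gives

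$$\|z'-c\|^2=\|z'-m\|^2-2th(z')+t^2\ge t^2-\|\Delta\|^2/4,$$

with equality at z′ = z. Thus z is a nearest point to c in Z.

Decompose the total family Z into C¹ cells. For fixed a, the covector ⟨z−c,dz⟩ annihilates every tangent vector of the cell on which ds vanishes. Hence ⟨z−c,dz⟩ = β ds for a definable function β.

The definition of t gives 2⟨z−c,z−m⟩ = ‖z−m‖² − ‖x−m‖². Differentiating z = m + L·(z−m)/L therefore yields

$$\beta\,ds=\langle z-c,dm\rangle+\bigl(\|z-m\|^2-\|x-m\|^2\bigr)\frac{dL}{2L}+\mathcal M(L^2).$$

Subtract this from (10) for the pair (x,z), with o = m. The terms in dL cancel. Since c − x = νΔ with ν = t/‖Δ‖ + 1/2, we obtain

$$[x,z]+(\nu q-\beta)\,ds=\nu\bigl([x,x']+q\,ds\bigr)+\mathcal M(L^2)=\mathcal M(T).$$

The last equality uses |ν|τ ≲ T. Also ‖z−x‖² ≲ T, so $\tilde q=\nu q-\beta$ has the required property.

*Step 4: arbitrary chains.* Cut a chain into runs. A run starting at o ends with the first link that leaves B(o, ϱ(o)/2). The last run may be incomplete, in which case it is local.

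In a complete run with total τ_run, some link has speed at least ϱ(o)/(2τ_run). Mark its starting point x. Since ϱ(x) ≤ 3ϱ(o)/2, its exit link satisfies

$$T=\tau+\varrho(x)\tau/\|\Delta\|\le4\tau_{\rm run}.$$

The marks divide the chain into portions, each consisting of at most two local chains and one further link. By Step 2, the resultants of these portions lie in one system.

At each mark, insert the exit link followed by its reverse. This preserves the endpoints and the total q, and multiplies the total τ by at most 9. The resultants of the pieces between consecutive inserted points of Z lie in a system on Z, which is closable by induction. The whole enlarged chain thus reduces to at most five links from fixed systems. Restoring the original τ completes the proof. ∎

## Appendix B: Exclusion of Upward Crossings

Two auxiliary lemmas are needed. The first is a pointwise variant of the almost straight paths of Kurdyka and Orro [16].

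**Lemma 2** *Let 𝒜 be a definable family of subsets of R^d × R^l, and let η > 0. Then 𝒜 splits into finitely many definable pieces with the following property. Any two points (m_1,z_1) and (m_2,z_2) in one fibre of one piece are joined by a continuous arc in 𝒜, taken from a fixed definable family of arcs, along which*

$$\|\dot m-(m_2-m_1)\|\le\eta\|m_2-m_1\|.$$

*Proof.* Over its projection to the coordinates (a,m), a cell is definably homeomorphic to the product of that projection with an open cube. So we may take l = 0. We induct on d, the case d = 1 being immediate.

By the Fact, we may assume that the fibres are graphs or bands of C¹ functions with bounded gradients. Partition the base so that these gradients vary by at most η′ on each part, and apply the induction hypothesis to each part with tolerance η′. Along a resulting base arc, the derivative of each defining function ranges over an interval of length ≲ η′‖m_2−m_1‖. For small η′, this settles the case of a graph.

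For a band, let ψ_−(t) < ψ_+(t) be the boundary values along the base arc, and let y(t) interpolate the last coordinate linearly. Clip y to [ψ_−+c, ψ_+−c]. Here c > 0 is chosen definably, small enough that this interval is always non-empty and the endpoints are unchanged.

If clipping at ψ_± occurs, the derivative of ψ_± − y takes both signs. Its absolute value is then ≲ η′‖m_2−m_1‖ throughout. The clipped arc therefore has the required velocity for small η′. ∎

The second lemma is a case of the Ramsey theorem for trees (compare [17]). In a finite complete binary tree, call a single leaf a *0-tree*. Call the union of two h-trees lying below different children of one node an *(h+1)-tree*.

**Lemma 3** *For all Q and h there is n such that every Q-colouring of the pairs of leaves of an n-tree has a monochromatic h-tree.*

*Proof.* First colour single leaves. An (h_1+…+h_Q)-tree then contains an h_c-tree of colour c for some c. Indeed, a colour with h_c = 0 either occurs or can be discarded. If all h_c are positive, lower h_1 by one and apply induction to both halves.

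Next, given two sufficiently deep trees, one can find subtrees of any prescribed depth whose cross pairs all have one colour. To do so, fix a subtree of the first tree with Q times the prescribed depth. Colour each leaf of the second tree by its vector of colours against that subtree. Apply the previous paragraph to the second tree, and then to the first.

Finally, we show by induction on Σh_c that every pair colouring of a deep enough tree has an h_c-tree of colour c for some c. This is trivial if some h_c = 0. Otherwise, shrink the two halves so that all cross pairs have one colour c, and apply the hypothesis in each half with h_c lowered by one. ∎

Return to (1), and put J = E²/2. For r, δ > 0, an *(r,δ)-step* is an ε-admissible step with ε = min(δ/r, r) and with E ≤ r at both ends. It is also an (r,δ′)-step for δ′ ≥ δ. By A2, φ is Λ(θ)-Lipschitz on B(θ,1), so such a step changes J by at most rε ≤ δ.

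**Proposition 2** *The following hold for sequences of (r,δ)-steps, uniformly in (a,r,δ).*

*(a) If |J(θ_j) − s| ≤ δ for all j ≤ n, then ‖θ_n−θ_0‖² ≲ δt_n.*

*(b) There is a definable family of sets S(a,r,δ) ⊂ R, of measure ≲ δ, that contains every s for which some infinite sequence with t_n → ∞ satisfies |J(θ_n) − s| ≤ δ for all n.*

*(c) J(θ_n) − J(θ_0) ≲ δ.*

*Proof.* Freeze (a,r,δ). Consider a step from θ to θ′ = θ + γ(w+ξ) with |J(θ) − s| ≤ δ. We first show that the links with x = θ, x′ = θ′, q = γ and τ = δγ form a system.

From ‖w‖ ≤ 2rΛ and (2), we have ‖Δ‖² ≤ 3γδ. Put ε_1 = min(ε,1). If ‖p‖ ≤ Λ and z = ε_1Λ^{−2}u with u bounded, then

$$\langle p,dz\rangle=\varepsilon_1\bigl\langle p/\Lambda,\ \Lambda^{-1}du+2u\,d(\Lambda^{-1})\bigr\rangle=\mathcal M(\varepsilon_1). \tag{15}$$

Let p ∈ D_i(ϑ) with ‖ϑ−θ‖ ≤ b_ε(θ). Then A2, (15) and |φ_i(ϑ) − φ_i(θ)| ≤ ε give

$$\langle p,dm\rangle=d\phi_i(\vartheta)+\langle p,d(m-\vartheta)\rangle=d\phi_i(\theta)+\mathcal M(\varepsilon).$$

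By Carathéodory's theorem, w is built from boundedly many such vectors p. Since φ_i/r is bounded, for some $|\bar y_i|\le\varepsilon$ we get

$$\langle w,dm\rangle=\sum_i(\bar y_i-\phi_i(\theta))\,d\phi_i(\theta)+\mathcal M(r\varepsilon)=-dJ(\theta)+\mathcal M(\delta)=-ds+\mathcal M(\delta).$$

For each coordinate u of θ, the form (1+|u|)^{−2}du = d(u/(1+|u|)) is moderate. Together with (2) and (15), this gives ⟨ξ,dm⟩ = 𝓜(ε²) = 𝓜(δ). Thus (11) holds.

Proposition 1 now gives a definable family 𝒜 of tuples (a,r,δ; s,x,x′,t), with t > 0, on which

$$\|x'-x\|^2\lesssim\delta t,\qquad[x,x']/t+ds=\mathcal M(\delta). \tag{16}$$

The family contains (a,r,δ; s,θ_i,θ_j,t_j−t_i) whenever θ_i,…,θ_j are joined by (r,δ)-steps and satisfy |J − s| ≤ δ. This proves (a).

For (b), let S_t be the set of s that occur in 𝒜 with this value of t and with ‖x‖² ≤ δt. Freeze t as well. Both x and x′ have norm ≲ √(δt), so [x,x′] = 𝓜(δt), and therefore ds = 𝓜(δ). Hence S_t consists of boundedly many intervals, each of length ≲ δ.

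Let S be the set of s that lie in S_t for all large t. Fatou's lemma bounds its measure. Every s described in (b) lies in S_t for arbitrarily large t, and hence for all large t by o-minimality.

For (c), cover R^d∖{0} by Q convex cones Γ, each consisting of the non-zero vectors within angle 1/4 of an axis. Let 𝒜_Γ be the part of 𝒜 where x′ − x ∈ Γ. Apply Lemma 2 to each 𝒜_Γ, with the midpoint as m and with η = 1/4. Let R bound the number of pieces.

Suppose that two elements of one fibre of one piece satisfy m_2 − m_1 ∈ Γ. Along the connecting arc, the angle between x′ − x and ṁ is less than π/2, so [x,x′] ≥ 0. Integrating (16) gives

$$s_2-s_1\le C_0\delta, \tag{17}$$

where C_0 is independent of (a,r,δ).

Choose h > 2R with 3^{h−2R−2} > C_0, and take n from Lemma 3. Suppose that some sequence of (r,δ)-steps raises J by at least 3^nδ. We derive a contradiction.

Perform n stages of the middle-thirds construction on [J(θ_0), J(θ_0)+3^nδ]. Assign to each interval [u,v] a block of indices inside its parent's block, using the whole sequence as the parent block of the root. The block ends at the first index of the parent block with J ≥ v. It starts at the last earlier index with J ≤ u.

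On this block, J lies in [u−δ, v+δ], and its final value lies in [v, v+δ). Every removed gap has length at least δ, so the block of a left child ends no later than the block of its sibling starts.

Represent each leaf by the last iterate of its block. These iterates are ordered both in time and in the value of J. If the last common ancestor of two leaves has generation g, then:

- their values of J differ by at least 3^{n−g−1}δ;
- J varies by at most 3^{n−g+1}δ over the times between them.

Colour each pair of leaves by a cone containing the later iterate minus the earlier one. Take a monochromatic h-tree, and let Γ be its colour. Let g_0 be the first generation in which this tree has more than R ancestors. It has at most 2R ancestors there, so fewer than 2R of its branchings occur in earlier generations.

Below each of these ancestors there is therefore a pair of its leaves whose last common ancestor has generation at least g_0+h−2R−1. Put

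$$\delta'=3^{\,n-g_0-h+2R+2}\,\delta\ge\delta.$$

Each such pair gives an element of 𝒜_Γ in the fibre (a,r,δ′), with s equal to the value of J at its earlier leaf.

Two of these elements lie in the same piece. Number them in time order. Their midpoint difference m_2 − m_1 is the average of two vectors of Γ, so it lies in Γ. They lie below different ancestors of generation g_0, so

$$s_2-s_1\ge3^{n-g_0}\delta=3^{h-2R-2}\delta'>C_0\delta'.$$

This contradicts (17) in that fibre, and proves (c). ∎

## Appendix C: Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let r = max_{j≤n}E(θ_j). The first bound is trivial if r ≤ ε. Otherwise all steps are (r,rε)-steps. Proposition 2(c), applied up to an index where the maximum is attained, gives

$$r^2\le E(\theta_0)^2+Cr\varepsilon\le r\bigl(E(\theta_0)+C\varepsilon\bigr).$$

This proves the first bound, and we may take C ≥ 1. For the second bound, apply Proposition 2(a) with r = E(θ_0) + Cε, δ = r² and s = 0, and enlarge C. ∎

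*Proof of Theorem 2.* Let C_1 be the constant of Theorem 1, and assume that 2C_1κ < 1.

(i) This is the usual small-gain argument. Put M = max(r, E(θ_0),…,E(θ_n)). All steps are κM-admissible, so M ≤ r + C_1κM. Hence M ≤ (1+2C_1κ)r. The displacement bound follows from Theorem 1.

(ii) Apply (i) from a late index j, with r = max(E(θ_j),1). This shows that E(θ_n) is bounded. Let ℓ be its lower limit. Applying (i) from late indices with any r > ℓ gives

$$\limsup_n E(\theta_n)\le(1+2C_1\kappa)\ell. \tag{18}$$

If ℓ = 0, then (4) holds with σ = 0.

Suppose that ℓ > 0. For each r ∈ [2ℓ,4ℓ], put δ = 2C_1κr². By B2 and (18), a tail of the sequence consists of (r,δ)-steps and satisfies |J − ℓ²/2| ≤ δ. Hence ℓ belongs to

$$\mathcal R=\{u>0:\ u^2/2\in S(a,r,2C_1\kappa r^2)\text{ for all }r\in[2u,4u]\}.$$

This set is definable uniformly in (a,κ), so it has boundedly many components.

If [u,v] ⊂ 𝓡 and v ≤ 2u, take r = 4u in Proposition 2(b). This gives v² − u² ≲ κu², and hence v ≤ (1+C_2κ)u for a constant C_2. When C_2κ < 1, the case v = 2u is impossible. Each component therefore has a positive infimum σ and lies in [σ,(1+C_2κ)σ].

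Let Σ(a,κ) consist of these infima and 0. Then (18) gives (4). ∎

## Appendix D: Proof of Theorem 3

Use the family (9). Let ν be the first n ≥ n_0 with ‖θ_n‖ > log n, and take n_0 large enough that ν > n_0. The symbol Õ hides powers of log n, with constants independent of n_0.

By C1, the products of discount factors and importance ratios at lag j are O(β^j) for some β < 1. By C3, the quantities p_n, f(θ_n,·), e_n and Λ(θ_n) are Õ(1) for n < ν.

Divide time into consecutive blocks, where a block starting at n has length ℓ = ⌈√n⌉. Define

$$G_i(\theta)=\sum_{0\le j<H}(\alpha\lambda)^j\rho_i\cdots\rho_{i+j}\,\delta(\theta,X_{i+j},X_{i+j+1}).$$

Given the history 𝓕_i up to X_i, the conditional mean of G_i(θ) is ψ(θ,X_i), where ψ(θ,·) = (K−I)(f_θ−f_*). For a block starting at n, put

$$U=\sum_{i=n}^{n+\ell-1}1_{\{i<\nu\}}\,p_i\bigl(G_i(\theta_n)-\psi(\theta_n,X_i)\bigr).$$

The martingale 𝔼(U | 𝓕_j), j ≥ n, starts at zero and converges to U. The term with index i contributes Õ(β^{j−i}) to the increment from j to j+1 if i ≤ j, and contributes nothing otherwise. The squared bounds on the increments thus sum to Õ(ℓ). By Azuma's inequality, ‖U‖ ≤ ℓn^{−1/8} except with probability at most n^{−2}, for large n.

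The Poisson equation for the finite irreducible chain and Azuma's inequality likewise show that all state frequencies in the block are within n^{−1/8} of μ, with the same bound on the exceptional probability. Work on the event where both estimates hold in every block. Its probability tends to one as n_0 → ∞.

Consider a block with n+ℓ ≤ ν. Throughout it, θ_j − θ_n = Õ(n^{−1/2}) and γ_j/γ_n = 1 + O(n^{−1/2}). Sum (5) over the block, replace θ_j by θ_n inside δ, and exchange the order of summation. The trace terms that cross either end of the block have total size Õ(1). Hence

$$\theta_{n+\ell}-\theta_n=\gamma_n\Bigl(\sum_{i=n}^{n+\ell-1}p_iG_i(\theta_n)+\tilde O(1)\Bigr)=\ell\gamma_n\Bigl(\sum_x\mu(x)\psi(\theta_n,x)\bar p_x+\tilde O(n^{-1/8})\Bigr),$$

where $\bar p_x$ is the average of the p_i over the visits to x in the block. Moreover,

$$\mu(x)\psi(\theta_n,x)\bar p_x=\bigl(y_x-\phi_x(\theta_n)\bigr)\sqrt{\mu(x)}\,\bar p_x,\qquad|y_x|\le\kappa E(\theta_n).$$

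Since Λ(θ_n) = Õ(1), for each fixed r′ > 0 the block is one κ max(E(θ_n), r′)-admissible step of size ℓγ_n. This holds once n exceeds a threshold that does not depend on n_0.

Fix r′ ∈ (E(θ°), r), and take n_0 beyond the corresponding threshold. The block step sizes up to time n sum to at most 2γ log n. At every block start n ≤ ν, Theorem 2(i) gives

$$E(\theta_n)\le(1+C\kappa)r',\qquad\|\theta_n-\theta^\circ\|\le Cr'\sqrt{2\gamma\log n}.$$

If ν were finite, θ_ν would lie within Õ(ν^{−1/2}) of the iterate at the last block start before ν. For large n_0 this gives ‖θ_ν‖ < log ν, a contradiction. So ν = ∞.

Within a block, both θ and E vary by Õ(n^{−1/2}). The two stated bounds follow for large n_0, after enlarging C. Finally, the sequence of block starts satisfies B1 and B2, so Theorem 2(ii) gives (4). ∎
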